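\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Can a Robust Loss Overcome Saturation\\ in Kernel Distribution Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikhonov regularization with the square loss saturates: its learning rate stops at $n^{-1/(2+\beta)}$, however smooth the regression function is. The known upper bound for robust distribution regression (RDR) stops at the same rate, although RDR is free to choose a windowing function and a scale. We study whether this freedom can help. For every capacity index $\beta\in(0,1)$ we give a kernel for which it cannot. The lower bound $n^{-1/(2+\beta)}$ holds at every nonzero smooth target, with exponentially small failure probability, and with constants that are uniform over all continuous even losses, convex or not. The same bound is proved for the exponential kernel on Bernoulli bags, and for Mat\'ern kernels with convex losses. The proof reflects the noise and exchanges residuals between two minimizers. In the opposite direction, for every $r_0\in[1,\infty]$ we construct a kernel with the same eigenvalue decay on which the best rate over all losses saturates exactly at regularity $r_0$. One fixed window attains this rate up to a logarithmic factor, while least squares still saturates at regularity $1$.
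\end{abstract}

\section{Introduction}
In many learning tasks a label is attached to a population that is seen only through a sample. Distribution regression (DR) models this by two stages of sampling (\cite{szabo}, \cite{fang}, \cite{bachoc}). The first stage produces i.i.d.\ pairs $(x_i,y_i)$, $1\le i\le n$, where $x_i$ is a probability measure on a compact metric space $\bar X$ and $y_i\in\R$. The second stage draws a bag of $d$ independent points from each $x_i$. The learner receives $\hat D=\{(\hat x_i,y_i)\}_{i=1}^n$, where $\hat x_i$ is the empirical measure of the $i$-th bag.

A Mercer kernel $k$ on $\bar X$, with reproducing kernel Hilbert space (RKHS) $H$, represents a measure $x$ by its mean embedding $\mu_x=\int k(\cdot,t)\,dx(t)$. Let $X_\mu$ be the set of all embeddings and let $\rho$ be the law of $(\mu_x,y)$. The object to be learned is $f_\rho(\mu_x)=\E[y\mid\mu_x]$. Given a second Mercer kernel $K$ on $X_\mu$, with RKHS $\HK$, Yu, Ho and Zhou \cite{yhz} proposed the RDR scheme
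\begin{equation}\label{rdr}
f^\sigma_{\hat D,\la}\in\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n l_\sigma\big(y_i-f(\mu_{\hat x_i})\big)+\la\|f\|_K^2\Big\},\qquad l_\sigma(z)=\sigma^2V(z^2/\sigma^2).
\end{equation}
The window $V(w)=w$ gives the least squares estimator $f^{ls}_{\hat D,\la}$. Other windows give, up to normalization, the Fair loss and the nonconvex Welsch and Cauchy losses.

For regularity index $r\ge1$ and capacity index $\beta$, the rate proved in \cite{yhz} is $n^{-1/(2+\beta)}$. It does not improve with $r$, whereas the minimax rate of the one-stage problem is $n^{-r/(2r+\beta)}$ \cite{bm}. For least squares this saturation is known to be real \cite{lzl}. For \eqref{rdr} the question is of a different kind. The scale may tend to zero at any speed, so the loss may have structure far below the size of the estimation error. The minimizer then need not be unique, continuous in the data, or close to a linear estimator.

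Our aim is to find how far the rate of \cite{yhz} can be improved by optimizing over $V$, $\sigma$ and $\la$ together. The contributions are as follows. (i) We prove saturation lower bounds that are uniform over the loss. They show that, under the assumptions of \cite{yhz}, the exponent $1/(2+\beta)$ cannot be improved by any window, scale, regularization parameter or bag size, even for a constant target and symmetric noise. (ii) We show that on other kernels a robust loss does overcome saturation. With the eigenvalue decay held fixed, the regularity at which the whole RDR family saturates can be any number in $[1,\infty]$. Thus the spectrum determines the saturation rate of least squares, but not that of robust regression.

\section{Main results}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_{\rho_{X_\mu}}$, where $\rho_{X_\mu}$ is the marginal of $\rho$. Let $L_K$ be the integral operator of $K$ on this space. The \emph{regularity} and \emph{capacity} conditions are
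\begin{equation}\label{reg}
f_\rho=L_K^rg\ \text{ for some } g\in L^2_{\rho_{X_\mu}},\qquad \mathrm{Tr}\big((\la I+L_K)^{-1}L_K\big)\le C_0\la^{-\beta}.
\end{equation}
For $\beta<1$, the second holds if the eigenvalues of $L_K$ are of order $j^{-1/\beta}$. A window is \emph{admissible} if it is differentiable, $V'_+(0)=1$, $0<V'\le C_V$, and $|V'(w)-1|\le c_pw^p$ for some $p>0$. Suppose that \eqref{reg} holds with $r\ge1$, that $|y|\le M$, that $\mu\mapsto K(\mu,\cdot)\in\HK$ is $\alpha$-H\"older, and that $V$ is admissible. Then Corollary 1 of \cite{yhz} states that
\begin{equation}\label{upper}
\E\|f^\sigma_{\hat D,\la}-f_\rho\|=O\big(n^{-\frac1{2+\beta}}\big)\quad\text{for}\quad \la=n^{-\frac1{2+\beta}},\quad d=n^{\frac3{\alpha(2+\beta)}},\quad \sigma\ge n^{\frac{p+1+r}{2p(2+\beta)}}.
\end{equation}

All our models have $y_i=f_\rho(\mu_{x_i})+\ep_i$. The $\ep_i$ are i.i.d., independent of the inputs and bags, with an even density $\varphi$ such that
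\begin{equation}\label{noise}
\int_\R\big(\sqrt{\varphi(z-a)}-\sqrt{\varphi(z)}\big)^2dz\le \I a^2/4,\qquad a\in\R.
\end{equation}
This holds when $\varphi$ is absolutely continuous with Fisher information $\I<\infty$. Gaussian noise is allowed, and a compactly supported $\varphi$ gives bounded outputs. Since the noise is symmetric, our lower bounds do not come from the bias that skewed noise causes in a robust loss.

By a \emph{loss} we mean any continuous even function $\ell:\R\to[0,\infty)$. Let $\M(\ell)$ be the set of global minimizers in $\HK$ of
\begin{equation}\label{general}
\sum_{i=1}^n\ell\big(y_i-f(\mu_{\hat x_i})\big)+\|f\|_K^2 .
\end{equation}
Every instance of \eqref{rdr} has this form, with $\ell=(l_\sigma-l_\sigma(0))/(n\la)$. So has support vector regression. Our lower bounds read
\begin{equation}\label{lower}
\PP\Big\{\|f-f_\rho\|\ge c\,n^{-\frac1{2+\beta}}\ \text{ for all } f\in\M(\ell)\Big\}\ge1-\exp\big(-c\,n^{\frac\beta{2+\beta}}\big),\qquad n\ge n_0 .
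\end{equation}
The constants $c>0$ and $n_0$ will not depend on $\ell$, so the loss may change arbitrarily with $n$.

We begin with the \emph{dyadic model} of index $\beta\in(0,1)$. Let $\bar X=\Omega=\{0,1\}^{\mathbb N}$, let $\nu$ be its uniform measure, and put
\[
k_\beta(t,t')=(1-q)\sum_{j\ge0}(2q)^j\,\one[\,t,t'\text{ share their first $j$ digits}\,],\qquad q=2^{-1/\beta}<\tfrac12 .
\]
Take $k=k_\beta$ and the set kernel $K(\mu,\mu')=\langle\mu,\mu'\rangle_H$, for which $\alpha=1$. The inputs are the point masses $\delta_t$ with $t\sim\nu$, so the second stage is exact. The eigenvalues of $L_K$ are of order $j^{-1/\beta}$; see \eqref{haar}.

\begin{thm}\label{dyadic}
In the dyadic model, let $f_\rho\ne0$ satisfy the regularity condition with some $r\ge1$. There are $c>0$ and $n_0$, depending only on $\beta$, $f_\rho$ and $\I$, such that \eqref{lower} holds for every loss $\ell$ and every bag size $d$.
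\end{thm}

Saturation of Tikhonov regularization is classical in deterministic inverse problems \cite{neubauer}. The closest statistical results are due to Li, Zhang and Lin \cite{lzl} and Meunier et al.\ \cite{meunier}. For kernel ridge regression with a deterministic parameter sequence, they bound the conditional mean squared error below by $cn^{-2/(2+\beta)}$. They allow any H\"older kernel on a compact Euclidean set with eigenvalues of order $j^{-1/\beta}$, and more general noise than we do. Their proofs rest on the closed form of the ridge estimator. Theorem \ref{dyadic} is the first bound of this type known to us that is uniform over losses. Theorem \ref{index} below shows that such a bound must restrict the kernel.

For other losses, the usual tool is linearization of a fixed loss, as in the work of Cox \cite{cox} on M-type splines. Kalogridis \cite{kal} recently obtained RKHS upper bounds in this way for a broad class of convex losses. Upper bounds for the Cauchy loss appear in \cite{wen}, and the two-stage analysis of least squares is sharpened in \cite{bachoc}. None of these results excludes a faster rate for a loss that varies with $n$. Robust gradient descent \cite{ghs} does exploit $r>1$, but it replaces the penalty by early stopping.

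Combining Theorem \ref{dyadic} with \eqref{upper} identifies the best rate of the entire RDR family.

\begin{cor}\label{best}
Under the conditions of Theorem \ref{dyadic}, with bounded noise,
\[
\inf_{V,\sigma,\la,d}\E\|f^\sigma_{\hat D,\la}-f_\rho\|\asymp n^{-\frac1{2+\beta}},
\]
where $V$ ranges over all admissible windows. The lower bound remains true if $(V,\sigma,\la)$ is selected from a deterministic list of at most $\exp(\frac c2n^{\beta/(2+\beta)})$ triples by any rule, even one that sees both the data and $f_\rho$.
\end{cor}

Our second result treats standard kernels and a noisy second stage. In the \emph{Mat\'ern model}, $\bar X=\{0,1\}^b$ and $k$ is the Euclidean inner product. Thus $\mu_x$ is the mean of $x$ and $X_\mu=[0,1]^b$. For an integer $s>b/2$ let
\[
K(t,t')=(2\pi)^{-b}\int_{\R^b}\frac{\cos(\omega\cdot(t-t'))}{(1+|\omega|^2)^{s}}\,d\omega,\qquad \A=(1-\nabla^2)^s,\qquad \beta=\frac b{2s}.
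\]
This $\beta$ is the usual capacity index of $K$. For $b=s=1$ the bags are Bernoulli samples, and $K(t,t')=\frac12\exp(-|t-t'|)$ is the exponential kernel.

\begin{thm}\label{matern}
In the Mat\'ern model, let $\rho_{X_\mu}$ dominate a positive multiple of Lebesgue measure. Let $f_\rho\in\HK$ be Lipschitz, and let $\A f_\rho$ be a continuous function on $(0,1)^b$ that is not identically zero. Suppose that $d\ge n^{2/(2+\beta)}$, or that $f_\rho$ is constant and $d$ is arbitrary. Then \eqref{lower} holds, with constants independent of $\ell$ and $d$,
\begin{enumerate}
\item[(a)] for every convex loss;
\item[(b)] for every loss, if $b=s=1$.
\end{enumerate}
\end{thm}

The bag size in \eqref{upper} meets this requirement. If $\rho_{X_\mu}$ has a continuous positive density $\varrho$, every nonzero target with $r\ge3/2$ qualifies. Indeed, then $f_\rho=L_Kg$ with $g$ continuous, so $f_\rho$ is Lipschitz and $\A f_\rho=g\varrho$. For an example with arbitrary $d$, take $b=s=1$ and $\rho_{X_\mu}=\frac13(\mathrm{Leb}+\delta_0+\delta_1)$. Here $L_K1=1/3$, so $f_\rho=1$ is regular of every order. Yet no loss and no bag size learns it faster than $n^{-2/5}$.

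Our last result determines how much can be gained on other kernels. Write $\F_r=\{L_K^rg:\|g\|\le1\}$.

\begin{thm}\label{index}
There exist a noise density on $[-1,1]$ satisfying \eqref{noise}, an admissible window $V$, and sequences $\sigma_n,\la_n$ with the following property. For each $\beta\in(0,1)$ and $r_0\in[1,\infty]$ there are a set kernel and an input distribution, with eigenvalues of order $j^{-1/\beta}$, such that the following hold for every $r\ge1$, every $d$ and all large $n$. Here $\bar r=\min\{r,r_0\}$, and the constants depend only on $\beta,r,r_0$.
\begin{enumerate}
\item[(a)] Any measurable choice of minimizer in \eqref{rdr} satisfies
\[
\sup_{f_\rho\in\F_r}\E\|f^{\sigma_n}_{\hat D,\la_n}-f_\rho\|\le C\Big(\frac{\log^3n}n\Big)^{\frac{\bar r}{2\bar r+\beta}}.
\]
\item[(b)] For every loss $\ell$ and every estimator $f\in\M(\ell)$, we have $\sup_{f_\rho\in\F_r}\E\|f-f_\rho\|\ge c\,n^{-\frac{\bar r}{2\bar r+\beta}}$.
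\item[(c)] For every $\la>0$, we have $\sup_{f_\rho\in\F_r}\E\|f^{ls}_{\hat D,\la}-f_\rho\|\ge c\,n^{-\frac1{2+\beta}}$.
\end{enumerate}
\end{thm}

For $r_0=\infty$, RDR is thus minimax optimal up to a logarithmic factor for all $r\ge1$ at once, since the proof of (b) then applies to every estimator. The kernel $k$ in this case is H\"older continuous on a compact subset of $\R$. Hence the theorem of \cite{lzl} does not extend to all losses under its own hypotheses.

The tuning in (a) uses the endpoint of the noise support, and it is meant as an example rather than a practical method. Our lower bounds concern global minimizers, which is how RDR is defined. We do not know whether convexity can be dropped from Theorem \ref{matern}(a) when $s\ge2$.

\section{Local optimality}
This section fixes the notation for the lower bounds and records two probability estimates. Constants $c,C$ may change from line to line, but never depend on $n$, $d$ or $\ell$. Put
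\[
t_i=\mu_{\hat x_i},\qquad \xi_i=f_\rho(\mu_{x_i})-f_\rho(t_i).
\]
If $f=f_\rho+e$, then $y_i-f(t_i)=\ep_i+\xi_i-e(t_i)$. All $t_i$ lie in a set $T$, which is $[0,1]^b$ in the Mat\'ern model. For a set kernel with point-mass inputs, we identify $\mu_{\delta_t}$ with $t$ and $\HK$ with $H$. Then $T=\bar X$ and $\xi_i=0$.

The set $\M(\ell)$ is nonempty and compact, because \eqref{general} reduces to a continuous coercive problem on the span of the $K(t_i,\cdot)$. Along convergent data, minimizers stay bounded and their weak limits are minimizers. So the minimum over $\M(\ell)$ of a weakly continuous functional is lower semicontinuous in the data, and the events used below are measurable.

A \emph{cell} is a Borel set $u\subset T$, equipped with a continuous function $v_u$ on $u$ and a closed convex set $\C_u\subset\HK$. The set $\C_u$ will consist of the error functions that are small on $u$. Let $I_u=\{i:t_i\in u\}$. For $z\in\R^{I_u}$ define
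\[
F_z(e)=\sum_{i\in I_u}\ell\big(z_i-e(t_i)\big)+\|f_\rho+e\|_K^2 .
\]
We call $e$ \emph{locally optimal for $z$} if $F_z(e)\le F_z(e+\phi)$ for every $\phi\in\HK$ that vanishes on $T\setminus u$. Set
\[
A_u=\{z\in\R^{I_u}:\text{ some } e\in\C_u \text{ is locally optimal for } z\}.
\]
This set does not depend on the noise. It is the projection of a closed subset of the Polish space $\R^{I_u}\times\HK$, so it is Lebesgue measurable. Global optimality implies local optimality, and therefore
\begin{equation}\label{globloc}
f\in\M(\ell)\ \text{ and }\ f-f_\rho\in\C_u\quad\Longrightarrow\quad(\ep_i+\xi_i)_{i\in I_u}\in A_u .
\end{equation}

\begin{lem}\label{tv}
Let $B\subset\R^l$ be Lebesgue measurable and disjoint from $-B$. Then for every $a\in\R^l$,
\[
\PP\{(\ep_1,\dots,\ep_l)+a\in B\}\le\tfrac12+\tfrac12\sqrt{\I}\,|a| .
\]
\end{lem}
\begin{proof}
For $a=0$ this follows from symmetry. Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over products \cite[Section 2.4]{tsy}. By \eqref{noise}, the shift therefore changes any probability by at most $\frac12\sqrt\I|a|$.
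\end{proof}

\begin{lem}\label{bags}
In the Mat\'ern model with Lipschitz $f_\rho$, we have $\sum_i\xi_i^2\le Cn/d$ with probability at least $1-b\exp(-n/2)$.
\end{lem}
\begin{proof}
Fix a coordinate, and let $Z_i$ be $d$ times the square of that coordinate of $t_i-\mu_{x_i}$. Hoeffding's inequality gives $\PP\{Z_i>w\}\le2\exp(-2w)$, so $\E\exp(Z_i)\le3$. Hence $\PP\{\sum_iZ_i>2n\}\le3^n\exp(-2n)\le\exp(-n/2)$. Sum over the coordinates and use the Lipschitz bound.
\end{proof}

\section{Key analysis and exchange of residuals}
We show that an accurate solution for one noise vector rules out an accurate solution for a reflected noise vector. The argument compares two minimizers by trading parts of them. This is inspired by the maximum--minimum comparison in submodular optimization \cite{topkis}, to which it reduces in Lemma \ref{cellexp}.

\subsection{Reflection and a general lower bound}
A cell has the \emph{exchange property} if for each $e\in\C_u$ there is $\phi\in\HK$, vanishing on $T\setminus u$, such that
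\begin{gather}
\phi(t)\in\{0,\ v_u(t)+e(t)\}\quad\text{for all } t\in u,\label{ex1}\\
\langle f_\rho+e-\phi,\phi\rangle_K>0.\label{ex2}
\end{gather}
It has the \emph{weak exchange property} if \eqref{ex1} is relaxed to the condition that $\phi(t)$ lies between $0$ and $v_u(t)+e(t)$. Neither property involves the loss or the sample.

\begin{lem}\label{reflect}
Suppose that $u$ has the exchange property, or that it has the weak exchange property and $\ell$ is convex. Let $\mathbf v=(v_u(t_i))_{i\in I_u}$. Then $z$ and $z'=-z-2\mathbf v$ never both belong to $A_u$.
\end{lem}
\begin{proof}
Suppose that $e_1,e_2\in\C_u$ are locally optimal for $z,z'$ respectively. Let $e=(e_1+e_2)/2\in\C_u$ and take the corresponding $\phi$. For $i\in I_u$ put
\[
R_i=z_i-e_1(t_i),\qquad R_i'=-\big(z_i'-e_2(t_i)\big).
\]
Then $R_i'-R_i=2(v_u+e)(t_i)$. Since $\ell$ is even, the index $i$ contributes $\ell(R_i)+\ell(R_i')$ to $F_z(e_1)+F_{z'}(e_2)$.

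Subtract $2\phi$ from both $e_1$ and $e_2$. The pair $(R_i,R_i')$ becomes $(R_i+2\phi(t_i),\,R_i'-2\phi(t_i))$. Under \eqref{ex1} the pair is either unchanged or swapped, so its contribution is unchanged. Under the weak property it becomes
\[
\big((1-\vartheta)R_i+\vartheta R_i',\ \vartheta R_i+(1-\vartheta)R_i'\big)
\]
for some $\vartheta\in[0,1]$, so for convex $\ell$ its contribution does not increase. The two penalties change in total by
\[
\sum_{j=1}^2\big(-4\langle f_\rho+e_j,\phi\rangle_K+4\|\phi\|_K^2\big)=-8\langle f_\rho+e-\phi,\phi\rangle_K<0 .
\]
Thus one of the two objectives strictly decreases, contradicting local optimality. The argument includes the case $I_u=\emptyset$, where it shows that $A_u$ is empty.
\end{proof}

\begin{pro}\label{main}
Consider $N$ disjoint deterministic cells, each satisfying the hypothesis of Lemma \ref{reflect}. Condition on the inputs and bags, and suppose that
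\begin{equation}\label{budget}
\sum_uS_u\le\frac N{8\I},\qquad\text{where } S_u=\sum_{i\in I_u}\big(\xi_i+v_u(t_i)\big)^2 .
\end{equation}
With conditional probability at least $1-\exp(-N/64)$, every $f\in\M(\ell)$ has $f-f_\rho\notin\C_u$ for at least $N/16$ cells.
\end{pro}
\begin{proof}
By Lemma \ref{reflect}, the set $A_u+\mathbf v$ is disjoint from its negative. Lemma \ref{tv} gives
\[
\PP\{(\ep_i+\xi_i)_{i\in I_u}\in A_u\}\le\tfrac12+\tfrac12\sqrt{\I S_u}.
\]
At least $N/2$ cells have $S_u\le1/(4\I)$, and for them this probability is at most $3/4$. The sets $I_u$ are disjoint, so these events are independent. The number $Z$ of cells with $(\ep_i+\xi_i)_{i\in I_u}\notin A_u$ has mean at least $N/8$. Chernoff's bound $\PP\{Z\le\E Z/2\}\le\exp(-\E Z/8)$ and \eqref{globloc} finish the proof.
\end{proof}

\subsection{Cells for the dyadic kernel}
A cylinder of length $j$ in $\Omega$ is obtained by fixing the first $j$ digits. Let $E_j$ be the operator that averages over these cylinders. Put $E_{-1}=0$ and $P_j=E_j-E_{j-1}$. The $P_j$ are mutually orthogonal projections, of rank $2^{j-1}$ for $j\ge1$. By the definition of $k_\beta$ and Mercer's theorem,
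\begin{equation}\label{haar}
L_K=(1-q)\sum_{j\ge0}q^jE_j=\sum_{j\ge0}q^jP_j,\qquad \|f\|_K^2=\sum_{j\ge0}q^{-j}\|P_jf\|^2 ,
\end{equation}
and $\HK$ consists of the continuous functions for which the last sum is finite. Define $G_m=\sum_{j\le m}q^{m-j}P_j$. Then $0\le G_m\le E_m$, and $G_me$ is constant on each cylinder of length $m$.

\begin{lem}\label{celldy}
Let $f_\rho=L_Kg$. Let $u$ be a cylinder of length $m$ on which $E_mg\ge\gamma>0$ and $E_m(g^2)\le4\gamma^2$. Put $\Delta=\gamma q^m/4$. Then $u$ has the exchange property with
\[
v_u=\Delta,\qquad \C_u=\big\{e:\ E_m(e^2)+(G_me)^2\le\Delta^2/16\ \text{ on } u\big\}.
\]
\end{lem}
\begin{proof}
For $e\in\C_u$ let $\phi=(\Delta+e)\one_u$, which satisfies \eqref{ex1}. For $j>m$ we have $P_j\phi=\one_uP_je$. Hence $\phi\in\HK$, and $P_j\phi$ and $P_j(e-\phi)$ have disjoint supports for these $j$. The mean of $\phi$ on $u$ is at most $5\Delta/4$ in absolute value, and $|G_me|\le\Delta/4$ on $u$. So \eqref{haar} gives
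\[
q^m\langle e-\phi,\phi\rangle_K=\langle G_me,\phi\rangle-\langle G_m\phi,\phi\rangle\ge-\Big(\frac5{16}+\frac{25}{16}\Big)\Delta^2\nu(u)>-2\Delta^2\nu(u).
\]
By the Cauchy--Schwarz inequality,
\[
\langle f_\rho,\phi\rangle_K=\int_ug(\Delta+e)\,d\nu\ge\Big(\gamma\Delta-2\gamma\cdot\frac\Delta4\Big)\nu(u)=2q^{-m}\Delta^2\nu(u).
\]
Together these prove \eqref{ex2}.
\end{proof}

\subsection{Cells for Mat\'ern kernels}
Here $\HK$ is the restriction of $H^s(\R^b)$ to $[0,1]^b$, with the minimal extension norm. A function $\phi\in H^s(\R^b)$ with compact support in $(0,1)^b$ is orthogonal to all functions that vanish on the cube. It is therefore its own minimal extension, and
\begin{equation}\label{sob}
\langle f,\phi\rangle_K=\sum_{j=0}^s\binom sj\int\nabla^jf\cdot\nabla^j\phi\quad(f\in\HK),\qquad \langle f_\rho,\phi\rangle_K=\int\phi\,\A f_\rho .
\end{equation}
Integrals and volumes $|u|$ in this model refer to Lebesgue measure.

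\begin{lem}\label{cellexp}
Let $b=s=1$ and $u=[\tau-\eta,\tau+\eta]\subset(0,1)$. Suppose that $\A f_\rho\ge\gamma>0$ on $u$, and put $\Delta=\gamma\eta^2/6$. Then $u$ has the exchange property with
\[
v_u(t)=\Delta\big(1-2(t-\tau)^2/\eta^2\big),\qquad \C_u=\big\{e:\ |e|\le\Delta/2\ \text{ at } \tau-\eta,\ \tau,\ \tau+\eta\big\}.
\]
\end{lem}
\begin{proof}
For $e\in\C_u$, the function $v_u+e$ is negative at both ends of $u$ and positive at $\tau$. So $\phi=\max\{v_u+e,0\}\one_u$ is a nonzero $H^1$ function with compact support in the interior of $u$. It satisfies \eqref{ex1}. On $\{\phi>0\}$ we have $e-\phi=-v_u$, and elsewhere $\phi=\phi'=0$ almost everywhere. By \eqref{sob},
\[
\langle f_\rho+e-\phi,\phi\rangle_K=\int_u\phi\,\A(f_\rho-v_u).
\]
This is positive, because $\A v_u=v_u+4\Delta/\eta^2\le5\Delta/\eta^2<\gamma$.
\end{proof}

Taking positive parts does not preserve $H^s$ for $s\ge2$, so we use a smooth cutoff instead. Fix a nonzero $\zeta\in C_c^\infty((0,1)^b)$ with $0\le\zeta\le1$. For an open cube $u\subset(0,1)^b$ of side $\eta$, let $\chi$ be $\zeta^{2s}$ translated and rescaled to $u$. The next lemma is the standard estimate behind Caccioppoli inequalities, and we include its proof.

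\begin{lem}\label{garding}
For all $e\in\HK$, we have $\langle e,\chi e\rangle_K\ge-C\eta^{-2s}\int_ue^2$.
\end{lem}
\begin{proof}
By \eqref{sob} and scaling, it suffices to prove on the unit cube that
\[
\int\nabla^je\cdot\nabla^j(\zeta^{2s}e)\ge-C\int e^2,\qquad 0\le j\le s .
\]
Let $M_l$ be the Lebesgue $L^2$ norm of $\zeta^{s-j+l}\nabla^le$, for $0\le l\le j$. Since $|\nabla^{j-l}\zeta^{2s}|\le C\zeta^{2s-j+l}$, the Leibniz rule bounds the left side below by $M_j^2-CM_j\sum_{l<j}M_l$.

For $1\le l<j$, one integration by parts gives $M_l^2\le CM_{l-1}(M_{l+1}+M_l)$. Hence $M_l\le\vartheta M_{l+1}+C_\vartheta M_{l-1}$ for every $\vartheta>0$. Induction on $l$ replaces $M_{l-1}$ by $M_0$, and iteration gives $M_l\le\vartheta M_j+C_\vartheta M_0$. For small $\vartheta$, the lower bound is therefore at least $\frac12M_j^2-CM_jM_0\ge-CM_0^2$. Finally, $M_0^2\le\int e^2$.
\end{proof}

\begin{lem}\label{cellmat}
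Let $u\subset(0,1)^b$ be an open cube of side $\eta$ on which $0<\gamma\le\A f_\rho\le2\gamma$. Put $\Delta=\eta^{2s}$. For some $c_1>0$ depending only on $b,s,\gamma$, the cube has the weak exchange property with
\[
v_u=\Delta,\qquad \C_u=\Big\{e:\ \int_ue^2\le c_1^2\Delta^2|u|\Big\}.
\]
\end{lem}
\begin{proof}
For $e\in\C_u$ let $\psi=\chi(\Delta+e)$. We have $\int\chi=c|u|$ and $|\A\chi|\le C\eta^{-2s}$. By \eqref{sob} and Lemma \ref{garding},
\begin{align*}
\langle f_\rho+e,\psi\rangle_K&=\Delta\int\chi\,\A f_\rho+\int\chi e\,\A f_\rho+\Delta\int e\,\A\chi+\langle e,\chi e\rangle_K\\
&\ge\Delta|u|\,\big(c\gamma-2\gamma c_1-Cc_1-Cc_1^2\big).
\end{align*}
Choose $c_1$ so that this is positive. Then $\phi=\vartheta\psi$ satisfies \eqref{ex2} for small enough $\vartheta\in(0,1]$, and it lies between $0$ and $\Delta+e$.
\end{proof}

\section{Proofs of main results}
Negating $f_\rho$ and the noise negates every minimizer and preserves the noise law. We may therefore replace $f_\rho$ by $-f_\rho$ in the proofs of the lower bounds.

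\subsection{Proof of Theorem \ref{dyadic}}
Write $f_\rho=L_Kg$ with $g\ne0$. After a change of sign, there is $\gamma>0$ such that $2\theta:=\nu\{\gamma<g<2\gamma\}>0$. By martingale convergence, $E_mg\to g$ and $E_m(g^2)\to g^2$ almost everywhere. So for all large $m$, there are $N\ge\theta2^m$ cylinders of length $m$ to which Lemma \ref{celldy} applies.

Since $\xi_i=0$, we have $\sum_uS_u\le n\Delta^2=n\gamma^2q^{2m}/16$. As $2^m=q^{-m\beta}$, condition \eqref{budget} holds whenever
\[
n\,q^{m(2+\beta)}\le2\theta/(\gamma^2\I).
\]
Take the smallest such $m$. Then $q^m\asymp n^{-1/(2+\beta)}$ and $N\asymp n^{\beta/(2+\beta)}$. By Proposition \ref{main}, with probability at least $1-\exp(-N/64)$, the error $e=f-f_\rho$ of every minimizer satisfies
\[
2\|e\|^2\ge\int\big(E_m(e^2)+(G_me)^2\big)\,d\nu\ge\frac N{16}\,2^{-m}\,\frac{\Delta^2}{16}\ge\frac{\theta\Delta^2}{256}.
\]
This proves \eqref{lower}.\qed

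\subsection{Proof of Corollary \ref{best}}
The upper bound is \eqref{upper}, applied with $r=1$. By Theorem \ref{dyadic} and a union bound, all minimizers for all listed triples have error at least $cn^{-1/(2+\beta)}$, with probability at least $1-\exp(-\frac c2n^{\beta/(2+\beta)})$. This gives the lower bound for any selection rule, and in particular for a single triple.\qed

\subsection{Proof of Theorem \ref{matern}}
After a change of sign, there is a closed cube $U\subset(0,1)^b$ on which $0<\gamma\le\A f_\rho\le2\gamma$. It suffices to bound $\int_U(f-f_\rho)^2$ from below. Put $h=n^{-1/(2+\beta)}$, so that $nh^2=h^{-\beta}$. We condition on inputs and bags for which
\[
\sum_i\xi_i^2\le Ch^{-\beta}.
\]
This always holds if $f_\rho$ is constant. Otherwise $d\ge h^{-2}$, and by Lemma \ref{bags} it fails with probability at most $b\exp(-n/2)$.

Let $J=\lceil Bh^{-1/(2s)}\rceil$ for a constant $B\ge1$. In both parts we use $N=J^b\ge B^bh^{-\beta}$ cells with $\eta\le1/J$. Then $|v_u|\le\max\{1,\gamma\}h$. So $\sum_uS_u\le Ch^{-\beta}$, with $C$ independent of $B$. Fix $B$ large enough for \eqref{budget} to hold.

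(a) Divide $U$, up to boundaries, into $N$ equal open cubes of side $\eta$. Then $\eta^{2s}\asymp h$. By Lemma \ref{cellmat} and Proposition \ref{main}, with conditional probability at least $1-\exp(-N/64)$, every minimizer satisfies
\[
\int_U(f-f_\rho)^2\ge c_1^2\eta^{4s}|U|/16\ge ch^2 .
\]

(b) Write $U=[a,a+3J\eta]$, so that $\Delta=\gamma\eta^2/6\asymp h$. For an offset $w\in[0,\eta)$ consider the disjoint cells
\[
[a+w+3j\eta,\ a+w+(3j+2)\eta],\qquad 0\le j<J .
\]
Call $w$ good if every minimizer satisfies
\[
\sum_{l=0}^{3J-1}(f-f_\rho)^2(a+w+l\eta)\ge J\Delta^2/64 .
\]
By Lemma \ref{cellexp} and Proposition \ref{main}, each $w$ is good with conditional probability at least $1-\exp(-J/64)$. By Fubini's theorem and Markov's inequality, the good offsets have measure at least $\eta/2$ with conditional probability at least $1-2\exp(-J/64)$. On that event, integration over $w$ gives
\[
\int_U(f-f_\rho)^2\ge J\eta\Delta^2/128=|U|\Delta^2/384\ge ch^2
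\]
for every minimizer.\qed

\subsection{Proof of Theorem \ref{index}}
The window will imitate Vapnik's insensitive loss \cite{vapnik}, with the insensitive zone equal to the support of the noise. The estimator then behaves like the function of least norm that is compatible with the data. On a diagonal kernel it shrinks each coordinate, which is the principle behind Donoho's analysis of soft thresholding \cite{donoho}.

\medskip\noindent\emph{The noise.} Let $\varphi(z)$ be proportional to $w(1-\log w)^{-2}$ for $w=1-|z|\in(0,1]$, and zero for $|z|\ge1$. It is absolutely continuous, and $\varphi'^2/\varphi\le Cw^{-1}(1-\log w)^{-2}$ is integrable. So \eqref{noise} holds. Integrating over $w\in[a/2,a]$ gives
\begin{equation}\label{edge}
\PP\{\ep\ge1-a\}=\PP\{\ep\le-1+a\}\ge ca^2/\log^2n,\qquad n^{-1/2}\le a\le1 .
\end{equation}

\medskip\noindent\emph{The window.} Put $\Lambda_l=2^{2^l}$ for $l\ge1$. Choose a continuous $V'$ with values in $(0,1]$ that equals $1$ on $[0,1]$ and on each $[\Lambda_l,2\Lambda_l]$, and whose integral over the rest of $[0,\infty)$ is at most $1$. With $V(0)=0$, this window is admissible for every $p>0$. Moreover $V(\Lambda_l)\le2+\sum_{j<l}\Lambda_j\le3\sqrt{\Lambda_l}$.

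Take the least $l$ with $\Lambda_l\ge n^8$. Set $\la=\la_n=\Lambda_l^{-1/4}\le n^{-2}$ and $\sigma=\sigma_n=\la^2$. Then $l_\sigma(z)=V(\Lambda_lz^2)/\Lambda_l$, and so
\begin{equation}\label{window}
l_\sigma(z)\le3\la^2\quad(|z|\le1),\qquad l_\sigma(z)\ge\min\{|z|-1,\,1\}\quad(|z|\ge1).
\end{equation}

\medskip\noindent\emph{The kernel.} Let $\bar X$ be the disjoint union of $\Omega$ and $\Omega'=\{0\}\cup\{1/j:j\ge1\}$. If $r_0=\infty$, omit $\Omega$ here and below. The inputs are point masses. Their location has distribution $\nu/2$ on $\Omega$, and the remaining mass is placed on the atoms $1/j$ with weights $\pi_j\propto j^{-(1+1/\beta)/2}$. Define
\[
k=k_{\beta/r_0}\ \text{ on }\Omega\times\Omega,\qquad k(1/j,1/j)=\tau_j:=j^{-1/\beta}/\pi_j,
\]
and $k=0$ at all other pairs. Since $\tau_j$ decays polynomially, $k$ is continuous, and it is H\"older on $\Omega'\times\Omega'$. Let $K$ be its set kernel.

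The functions $\psi_j=\pi_j^{-1/2}\one_{\{1/j\}}$ are orthonormal eigenfunctions of $L_K$ with eigenvalues $j^{-1/\beta}$. The eigenvalues contributed by $\Omega$ are of order $j^{-r_0/\beta}$. So the combined sequence is of order $j^{-1/\beta}$. The space $\HK$ is the orthogonal sum of its restrictions to $\Omega$ and to the individual atoms, and atom $j$ contributes $f(1/j)^2/\tau_j$ to $\|f\|_K^2$. The class $\F_r$ is bounded in $\HK$, so the outputs are uniformly bounded.

\medskip\noindent\emph{Proof of (a).} Let $f$ be a minimizer and $e=f-f_\rho$. Let $W$ be $\Omega$, one atom, or all of $\bar X$. Compare $f$ with the function that equals $f_\rho$ on $W$ and $f$ elsewhere. By \eqref{window},
\[
\frac1n\sum_{t_i\in W}l_\sigma\big(\ep_i-e(t_i)\big)+\la\|f\one_W\|_K^2\le3\la^2+\la\|f_\rho\one_W\|_K^2 .
\]
Each loss term is thus at most $Cn\la\le C/n$. Using \eqref{window} again, we obtain for large $n$
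\begin{equation}\label{shrink}
\|f\one_W\|_K^2\le\|f_\rho\one_W\|_K^2+3\la,\qquad |\ep_i-e(t_i)|\le1+C/n\quad(1\le i\le n).
\end{equation}
In particular, $\|e\|\le C$ always holds. Put
\[
\tilde n=n/\log^3n,\qquad Q=\tilde n^{\beta/(2\bar r+\beta)},\qquad h=\sqrt{Q/\tilde n}=Q^{-\bar r/\beta},
\]
and choose $m$ with $Q\le2^m<2Q$.

Let $u$ be an atom $1/j$ with $j\le Q$, or a cylinder of length $m$. Its mass $\pi(u)$ is at least $c\tilde n^{-1/2}$. So for any fixed $B\ge1$ and large $n$, the number $a_u=B(\tilde n\pi(u))^{-1/2}$ lies in $[n^{-1/2},1]$. By \eqref{edge}, the probability that no sample in $u$ has $\ep_i\le-1+a_u$ is at most $\exp(-cB^2\log n)$. The same holds for $\ep_i\ge1-a_u$. There are at most $3Q$ sets $u$. For large $B$, with probability at least $1-1/n$, every $u$ therefore contains samples of both kinds. On that event, \eqref{shrink} yields
\begin{equation}\label{pin}
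\inf_ue\le2a_u,\qquad \sup_ue\ge-2a_u .
\end{equation}

For atoms with $j\le Q$, \eqref{pin} gives $\pi_je(1/j)^2\le C/\tilde n$. For the other atoms, \eqref{shrink} gives $e(1/j)^2\le4f_\rho(1/j)^2+6\la\tau_j$. Since $f_\rho\in\F_r$,
\[
\|e\one_{\Omega'}\|^2\le CQ/\tilde n+4Q^{-2r/\beta}+C\la\le Ch^2 .
\]

On $\Omega$ we have $q=2^{-r_0/\beta}$, so $q^m\le h$. For each cylinder $u$ of length $m$, put $w_u=(e-E_me)\one_u$. By \eqref{haar}, $\sum_u\|w_u\|_K^2\le\|e\one_\Omega\|_K^2$. The Cauchy--Schwarz inequality and $2q<1$ give
\[
\|w_u\|_\infty\le\sum_{j>m}2^{j/2}\|P_jw_u\|_{L^2(\nu)}\le C(2q)^{m/2}\|w_u\|_K .
\]
By \eqref{pin}, $\sup_u|e|\le2a_u+2\|w_u\|_\infty$, and here $a_u\le Ch$. Summing over the cylinders gives
\[
\|e\one_\Omega\|^2\le Ch^2+Ch\|e\one_\Omega\|_K^2 .
\]
Since $r\ge1$, we can write $f_\rho=L_Kg$ with $\|g\|\le C$. Expanding the first inequality in \eqref{shrink} gives
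\[
\|e\one_\Omega\|_K^2\le-2\langle g,e\one_\Omega\rangle+3\la\le C\|e\one_\Omega\|+3\la .
\]
The last two displays imply $\|e\one_\Omega\|\le Ch$. The exceptional event adds at most $C/n$ to $\E\|e\|$, which proves (a).

\medskip\noindent\emph{Proof of (b).} Suppose first that $r\ge r_0$. The function $\one_\Omega$ is an eigenfunction, so $\F_r$ contains a positive multiple $f_\rho$ of it. Condition on which samples fall in $\Omega$. Their number $n_1$ lies in $[n/3,n]$ with probability tending to one. The restriction of a minimizer to $\Omega$ is a minimizer of \eqref{general} in the dyadic model of index $\beta/r_0$ with $n_1$ samples. Theorem \ref{dyadic} gives the lower bound $cn^{-1/(2+\beta/r_0)}=cn^{-r_0/(2r_0+\beta)}$.

For $r<r_0$ we use Assouad's argument \cite{tsy}, together with the inequality
\begin{equation}\label{l1}
\|e\|\ge Q^{-1/2}\sum_{j\le Q}|\langle e,\psi_j\rangle|,\qquad Q\in\mathbb N .
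\end{equation}
Let $Q=\lfloor n^{\beta/(2r+\beta)}\rfloor$ and $c_2=\min\{1,(4\I)^{-1/2}\}$. All the functions $c_2n^{-1/2}\sum_{j\le Q}\pm\psi_j$ belong to $\F_r$. By \eqref{noise}, flipping one sign changes the law of the data by at most $c_2\sqrt\I\le1/2$ in total variation. So for any estimator $f$, the average over the signs of $\E|\langle f-f_\rho,\psi_j\rangle|$ is at least $c_2/(2\sqrt n)$. Now \eqref{l1} gives the lower bound $c\sqrt{Q/n}\asymp n^{-r/(2r+\beta)}$.

\medskip\noindent\emph{Proof of (c).} Take $f_\rho=\psi_1\in\F_r$, and now put $h=n^{-1/(2+\beta)}$. Let $n_j$ be the number of samples at $1/j$ and let $\bar y_j$ be their mean output, with $\bar y_j=0$ if $n_j=0$. Then
\[
f^{ls}_{\hat D,\la}(1/j)=\frac{\tau_jn_j/n}{\tau_jn_j/n+\la}\,\bar y_j .
\]
If $\la\ge h$, the bias at the first atom, given the inputs, has absolute value at least $f_\rho(1)h/(\tau_1+h)$. This proves the claim in that case.

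If $\la<h$, consider $j\le Q=\lfloor h^{-\beta}\rfloor$. Then $\tau_j\pi_j\ge h$ and $n\pi_j\ge cnh\to\infty$. With probability at least $1/2$ we have $n\pi_j/2\le n_j\le2n\pi_j$, and the factor multiplying $\bar y_j$ is then at least $1/3$. Given the inputs, the noise average $\bar\ep_j$ is symmetric. Hence $\E|a+\bar\ep_j|\ge\E|\bar\ep_j|\ge cn_j^{-1/2}$ for every $a\in\R$, where the last step is Khintchine's inequality. It follows that $\E|\langle f^{ls}_{\hat D,\la}-f_\rho,\psi_j\rangle|\ge cn^{-1/2}$. By \eqref{l1}, the expected error is at least $c\sqrt{Q/n}\asymp h$.\qed

\end{document}
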